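# A Short Proof of the Large-Capacity Comparison of Mobile Data Rewarding Schemes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A mobile operator that pays users in data for watching ads can reserve the reward for subscribers (SAR) or open it to everyone (SUR). In the latter case, it can also sell the ad slots of subscribers and non-subscribers separately (SURD). Yu, Wei, and Berry state that, for logarithmic utility and uniformly distributed user types, the optimal revenues satisfy $\Pi^{\rm SAR}>\Pi^{\rm SURD}\ge\Pi^{\rm SUR}$ as the network capacity tends to infinity. We give a short, self-contained proof in their model. We write the ad revenue as a sum over users, parameterized by the fraction of slots sold. The comparison then follows from one limit and one rescaling of a uniform variable, without computing an optimal price or reward. The proof supplies a bound on $\Pi^{\rm SURD}$ that the original argument omits. Under the same assumptions on users, it also gives an explicit revenue gap and allows concave, continuously differentiable advertising effectiveness in place of a quadratic one.

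*Index Terms:* Mobile data rewards, Stackelberg game, network economics, price differentiation.

## I. Introduction

Data rewards let a mobile operator earn money in two markets. Users pay it for a data plan, and advertisers pay it for the attention of users who watch ads in return for extra data. The markets interact, because a reward can make the plan either more attractive or unnecessary.

Which effect occurs depends on who may earn the reward. Under *Subscription-Aware Rewarding (SAR)*, a user must first buy the plan. Under *Subscription-Unaware Rewarding (SUR)*, there is no such requirement. SUR has a variant with *differentiation (SURD)*, in which the ad slots of subscribers and non-subscribers are separate products.

Yu, Wei, and Berry [1] analyze these schemes in a two-stage game. Their analysis culminates in [1, Theorem 5]: for logarithmic utility and uniform types, $\Pi^{\rm SAR}>\Pi^{\rm SURD}\ge\Pi^{\rm SUR}$ as the capacity tends to infinity. The second inequality is their Theorem 4, which holds for general utilities and type distributions. They reach the comparison by solving the game case by case. We show that very little of that solution is needed.

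### A. Our Contributions

**I. Ad Revenue as a Sum over Users (Lemma 1 and Theorem 1):** *If a fraction $t$ of the slots is sold, a user who watches $x$ ads contributes $f(tx)$ to the ad revenue, for one fixed function $f$.* Differentiation lets the operator choose two fractions instead of one. This proves $\Pi^{\rm SURD}\ge\Pi^{\rm SUR}$ for all utilities and type distributions allowed in [1].

**II. One Benchmark for Both Schemes (Propositions 1 and 2):** *For logarithmic utility and uniform types, SAR reaches a simple benchmark in the large-capacity limit, and SURD stays a fixed amount below it.* In the benchmark, everyone subscribes and watches a number of ads proportional to his or her type. Each group of viewers under SURD is a scaled-down copy of this audience, and low types never subscribe.

**III. Comparison of the Schemes (Theorem 2):** *These bounds prove [1, Theorem 5] in full, with an explicit gap.* We do not need the lower bound on the largest type assumed in [1]. The quadratic wear-out curve can be replaced by any concave, continuously differentiable curve that starts at zero with positive slope.

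Table I compares the two routes.

**Table I: Steps of the Two Proofs**

| Task | Route in [1], with its appendices | Route here |
|---|---|---|
| Users' decisions | Five thresholds and seven cases (B–D, L, M) | One derivative |
| Ad revenue | Optimal price, and two moments computed case by case (E–G) | One identity |
| SAR at large capacity | Monotonicity of demand and revenue, then the optimal reward (H–J, Q) | Bounded convergence |
| SURD versus SUR | Explicit construction of two prices (P) | Maximum of a sum |
| Upper bound | Three ranges of the reward, for SUR (Q) | One rescaling, for SURD |

### B. Related Work

*1) The Original Proof:* The model and the comparison are due to [1], whose preliminary versions are [2], [3]. We refer throughout to the arXiv version of [1], and we know of no other proof of the comparison. We keep its overall plan of measuring SUR against the limit of SAR under large rewards. The uniform distribution of viewing counts appears in its Example 1. The prices constructed in its Appendix P sell the same fraction of both kinds of slots. Our simplification comes from making this fraction the decision variable and replacing the moment calculations with a rescaling.

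Step 2 of [1, Appendix Q] bounds only the revenue under a single ad price. As written, it gives $\Pi^{\rm SAR}>\Pi^{\rm SUR}$ but does not treat the larger quantity $\Pi^{\rm SURD}$. Our Proposition 2 treats it directly.

*2) Standard Techniques:* Optimizing over quantities instead of prices is classical in monopoly theory; see, for example, Bulow and Roberts [4]. The derivative in our proof of Lemma 2 is an instance of the envelope theorem [5], although we compute it directly. Our proofs invoke no result from [1]–[5].

*3) Other Related References:* Guo *et al.* [6] study reward advertising in apps. Xiong *et al.* [7] design data rewards through contracts, and Cheng *et al.* [8] study data rewards offered by virtual operators. These works use different models.

## II. Model

We restate the model of [1] in a notation that covers all three schemes. Expectations are over the user type, and $z^+=\max\{z,0\}$.

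### A. Network Operator

The operator sells a fixed plan that provides $Q>0$ units of data for a fee $F>0$. Its network has capacity $C$. It chooses a reward of $\omega\ge0$ units of data per ad watched, and a positive price for each kind of ad slot.

### B. Users

There is a mass $N>0$ of users, whose type $\theta$ has a density on $[0,\theta_{\max}]$. A user chooses whether to subscribe, $r\in\{0,1\}$, and how many ads to watch, $x\ge0$, to maximize

$$
\theta u(Qr+\omega x)-Fr-\Phi x. \tag{1}
$$

Here $\Phi>0$ is the disutility of one ad. The function $u$ is strictly increasing, strictly concave, and twice differentiable, with $u(0)=0$ and $u'(z)\to0$ as $z\to\infty$. Under SAR, $r=0$ forces $x=0$. Under SUR and SURD, there is no such constraint.

We write $r^*$ and $x^*$ for the optimal choices, which depend on $\theta$ and $\omega$. For fixed $\omega$, the function $x^*$ is bounded because $u'(z)\to0$. A user who is indifferent about subscribing does not subscribe. In the setting of the comparison, this is the rule of [1] up to a single type (see Appendix C).

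### C. Advertisers

A *pool* is a set $G$ of types whose ad slots are sold together. It supplies $M=N\,\mathbb E[x^*\mathbf 1_G]$ slots. There are $K$ identical advertisers. One that buys $m\ge0$ slots of the pool reaches each of its users $mx^*/M$ times. At price $p$, its payoff is

$$
N\,\mathbb E\!\left[\psi\!\left(\frac{mx^*}{M}\right)\mathbf 1_G\right]-mp. \tag{2}
$$

If $M=0$, nothing is sold.

In [1], the advertising effectiveness is $\psi(s)=Bs-As^2$ with $B>0$ and $A\ge0$, and (2) is then equation (3) of that paper. We assume only that $\psi$ is concave and continuously differentiable on $[0,\infty)$, with $\psi(0)=0$ and $\psi'(0)=B>0$.

A pair $(p,m)$ is *feasible* if $p>0$, $m$ maximizes (2), and $Km\le M$. We let $R^{\rm ad}(G)$ be the supremum of the revenue $Kmp$ over feasible pairs. Thus advertisers' ties are resolved in the operator's favor. For quadratic $\psi$, this matters only when $A=0$ (see Appendix A).

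### D. Two-Stage Stackelberg Game

The operator moves in Stage I, and the users and advertisers respond in Stage II. A reward $\omega$ is feasible if the data demand $D(\omega)=N\,\mathbb E[Qr^*+\omega x^*]$ is at most $C$. We assume $C\ge D(0)$.

SAR and SUR use the single pool $\Theta=[0,\theta_{\max}]$. SURD uses the two pools $G_j=\{\theta\in\Theta:r^*=j\}$, $j=0,1$. The total revenue at reward $\omega$ is

$$
NF\,\mathbb E[r^*]+\sum_{\text{pools }G}R^{\rm ad}(G). \tag{3}
$$

Its suprema over feasible rewards are denoted by $\Pi^{\rm SAR}(C)$, $\Pi^{\rm SUR}(C)$, and $\Pi^{\rm SURD}(C)$. Each is nondecreasing in $C$, so each has a limit as $C\to\infty$.

## III. Subscription-Aware Rewarding

This section gives a lower bound for SAR. Equation (4) and Lemma 1 apply to all three schemes. The proofs are in the appendices.

### A. Users' Decisions in Stage II

Let $u(z)=\ln(1+z)$. For a fixed choice $r=j$, the payoff (1) is concave in $x$, with derivative $\theta\omega/(1+Qj+\omega x)-\Phi$. A user who is eligible for the reward therefore watches

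$$
x=\frac{(\theta-a_j)^+}{\Phi}\ \text{ ads},\qquad\text{where } a_j=\frac{\Phi(1+Qj)}{\omega}. \tag{4}
$$

We set $a_j=\infty$ when $\omega=0$. In particular, $0\le x^*\le\theta/\Phi$ under every scheme.

### B. Advertisers' Decisions in Stage II

Define

$$
f(s)=s\,\psi'(s/K).
$$

In the quadratic case, $f(s)=Bs-2As^2/K$. Beyond the next lemma, the proof uses only that $f$ is continuous and $f(0)=0$.

**Lemma 1.** *For every scheme, reward, and pool $G$,*

$$
R^{\rm ad}(G)=N\max_{0\le t\le1}\mathbb E\big[f(tx^*)\mathbf 1_G\big]. \tag{5}
$$

The variable $t$ is the fraction of the pool's slots that is sold. For fixed $t$, the expectation in (5) is additive over disjoint pools.

### C. Operator's Decisions in Stage I

Our benchmark is a market in which everyone subscribes and type $\theta$ watches $\theta/\Phi$ ads. Its revenue is $N(F+V)$, where

$$
V=\max_{0\le t\le1}\mathbb E\big[f(t\theta/\Phi)\big]\ge0. \tag{6}
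$$

We never need to evaluate $V$.

**Proposition 1.** *If $u(z)=\ln(1+z)$, then $\lim_{C\to\infty}\Pi^{\rm SAR}(C)\ge N(F+V)$.*

The reason is that any positive type will pay the fee to gain access to a large enough reward.

## IV. Subscription-Unaware Rewarding

This section gives an upper bound for SURD, and hence for SUR.

### A. Users' Decisions in Stage II

Let $\theta_0=F/\ln(1+Q)$.

**Lemma 2.** *Let $u(z)=\ln(1+z)$ and $\omega\ge0$. Under SUR and SURD, there is a threshold $\tau\in[\theta_0,\infty]$ such that exactly the types $\theta>\tau$ subscribe. Moreover, either $\tau=\infty$ or $\tau<a_1$.*

The last assertion says that a user on the margin of subscribing would watch no ads as a subscriber. Hence the viewing counts start from zero in both pools.

### B. Differentiation of Ad Slots

**Theorem 1** ([1, Theorem 4]). *For every utility, type distribution, and capacity allowed in Section II, $\Pi^{\rm SURD}(C)\ge\Pi^{\rm SUR}(C)$.*

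An operator with two pools can always sell the same fraction of each, and this reproduces the revenue of a single pool.

### C. Operator's Decisions in Stage I

Let $\delta=\min\{1,\theta_0/\theta_{\max}\}>0$. For uniform types, this is the share of users with $\theta\le\theta_0$.

**Proposition 2.** *If $u(z)=\ln(1+z)$ and $\theta\sim\mathcal U[0,\theta_{\max}]$, then for every $C\ge D(0)$,*

$$
\Pi^{\rm SURD}(C)\le N(F+V)-NF\delta.
$$

In each pool, the viewers' counts are distributed as the benchmark counts multiplied by a factor of at most one. The benchmark operator can imitate that factor by selling fewer slots. So neither pool earns more than $V$ per viewer, while the fees of a share $\delta$ of the users are always lost.

## V. Comparison Between Rewarding Schemes

**Theorem 2** ([1, Theorem 5], with an explicit gap). *In the model of Section II, let $u(z)=\ln(1+z)$ and $\theta\sim\mathcal U[0,\theta_{\max}]$. Then*

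$$
\Pi^{\rm SAR}(C)>\Pi^{\rm SURD}(C)\ge\Pi^{\rm SUR}(C)
$$

*for all sufficiently large $C$. The limits as $C\to\infty$ are finite and satisfy the same inequalities. More precisely,*

$$
\lim_{C\to\infty}\big(\Pi^{\rm SAR}(C)-\Pi^{\rm SURD}(C)\big)\ \ge\ NF\min\left\{1,\frac{F}{\theta_{\max}\ln(1+Q)}\right\}. \tag{7}
$$

The right side of (7) is the subscription revenue from the users who would not buy the plan without a reward. SAR eventually collects this revenue, whereas SUR and SURD never do.

The following example is not part of the proof. It shows why SURD needs an argument beyond the one for SUR.

**Example 1.** Suppose that $\theta$ is uniform and every user watches $\theta/\Phi$ ads. Take $\psi(s)=Bs-As^2$, with $A$ large enough that the constraint $t\le1$ is slack for the pools below. By (5), a pool $G$ earns

$$
\frac{NKB^2}{8A}\cdot\frac{(\mathbb E[\theta\mathbf 1_G])^2}{\mathbb E[\theta^2\mathbf 1_G]}.
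$$

For a single pool, the last ratio is $3/4$. If the users are split at $\theta_{\max}/2$, the two ratios add up to $3/8+27/56=6/7$. An arbitrary split can therefore earn more than $NV$. Lemma 2 prevents this for the split by subscription.

## VI. Conclusion

For logarithmic utility and uniform types, the large-capacity comparison of [1] rests on three facts. Ad revenue is additive over users at a fixed sold fraction. Large rewards under SAR bring the market to the benchmark. Each audience under SURD is a scaled-down benchmark audience.

We have not addressed the numerical observations of [1] on how SAR compares with SUR at small capacities, or under other utilities and type distributions. Our rescaling relies on both the linear form of (4) and the uniform distribution, so those cases require further arguments.

## Appendix A: Proof of Lemma 1

If $M=0$, both sides of (5) vanish. Otherwise put $t=Km/M$, so that the supply constraint reads $t\le1$.

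The payoff (2) is concave in $m$. It can be differentiated under the expectation because $x^*$ is bounded. Hence a quantity $m>0$ is optimal at price $p$ if and only if

$$
p=\frac NM\,\mathbb E\big[x^*\psi'(tx^*/K)\mathbf 1_G\big].
$$

Multiplying by $Km=tM$ gives the equivalent condition

$$
Kmp=N\,\mathbb E\big[f(tx^*)\mathbf 1_G\big]. \tag{8}
$$

Equation (8) also holds when $m=0$. So no feasible pair earns more than the right side of (5).

Conversely, if the maximum in (5) is positive, it is attained at some $t>0$. Taking $m=tM/K$ and defining $p$ by (8) gives $p>0$, and hence a feasible pair with that revenue. If the maximum is zero, it is earned by $m=0$ at any price $p>B$. ∎

*Remark on ties.* For quadratic $\psi$ with $A=0$, advertisers are indifferent at $p=B$. If they are instead assumed to buy nothing there, no feasible price earns ad revenue. Then (5) holds with $f\equiv0$, and the remaining proofs are unchanged.

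## Appendix B: Proof of Proposition 1

Fix $\theta>0$. Under SAR, not subscribing gives payoff zero. Subscribing and watching one ad gives $\theta\ln(1+Q+\omega)-F-\Phi$, which is positive for large $\omega$. So as $\omega\to\infty$, we have $r^*\to1$ and, by (4), $x^*\to\theta/\Phi$.

Let $t$ attain the maximum in (6). By Lemma 1, the revenue at reward $\omega$ is at least

$$
N\,\mathbb E\big[Fr^*+f(tx^*)\big].
$$

Since $0\le x^*\le\theta_{\max}/\Phi$, this tends to $N(F+V)$ by bounded convergence. Each fixed $\omega$ has finite demand, so it is feasible for all large $C$. The claim follows. ∎

## Appendix C: Proof of Lemma 2

For every $\theta\ge0$, let $U_j(\theta)$ be the best payoff with $r=j$. Substituting (4) into (1) gives

$$
U_j(\theta)=
\begin{cases}
\theta\ln(1+Qj)-Fj, & \theta\le a_j,\\
\theta\ln(\omega\theta/\Phi)-\theta+a_j-Fj, & \theta\ge a_j.
\end{cases}
$$

Hence $U_j'(\theta)=\ln\max\{1+Qj,\ \omega\theta/\Phi\}$. The gain from subscribing, $\Delta=U_1-U_0$, therefore satisfies

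$$
\Delta(0)=-F,\qquad 0<\Delta'\le\ln(1+Q)\ \text{ on }[0,a_1),\qquad \Delta'=0\ \text{ on }[a_1,\infty).
$$

Thus $\Delta$ is continuous and nondecreasing, and $\Delta(\theta_0)\le0$. It follows that $\{\Delta>0\}=(\tau,\infty)$ for some $\tau\in[\theta_0,\infty]$. Since $\Delta$ is constant from $a_1$ onward, a finite $\tau$ must be smaller than $a_1$. ∎

*Remark on ties.* For $\omega>0$, the constant value of $\Delta$ is $\Phi Q/\omega-F$. So at most one type is indifferent unless $\omega=\Phi Q/F$. At that reward nobody subscribes, both under our rule and in [1, Proposition 5]. Under SAR, at most one type is indifferent because $U_1$ is strictly increasing. The two tie rules thus give the same revenues.

## Appendix D: Proof of Theorem 1

SUR and SURD have the same user decisions, and hence the same feasible rewards and subscription revenue. Fix a reward, and let $t$ attain the maximum in (5) for the pool $\Theta$. By Lemma 1,

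$$
R^{\rm ad}(\Theta)=N\sum_{j=0}^1\mathbb E\big[f(tx^*)\mathbf 1_{G_j}\big]\le R^{\rm ad}(G_0)+R^{\rm ad}(G_1).
$$

Add the subscription revenue and take the supremum over feasible rewards. The argument does not depend on how users break ties. ∎

## Appendix E: Proof of Proposition 2

Fix a reward $\omega\ge0$.

**Step 1: Ad revenue.** Let $I_j=\{\theta\in G_j:x^*>0\}$ be the set of viewers in pool $j$, and let $\lambda_j=\Pr(\theta\in I_j)$. By (4) and Lemma 2, each of these sets is either empty or given by

$$
I_0=\big(a_0,\min\{\tau,\theta_{\max}\}\big],\qquad I_1=\big(a_1,\theta_{\max}\big].
$$

So a nonempty $I_j$ is an interval with left endpoint $a_j$ and length $\lambda_j\theta_{\max}$. Conditional on $\theta\in I_j$, the count $x^*=(\theta-a_j)/\Phi$ is therefore uniform on $(0,\lambda_j\theta_{\max}/\Phi]$. This is also the unconditional distribution of $\lambda_j\theta/\Phi$. Since $f(0)=0$, for every $t\in[0,1]$ we obtain

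$$
\mathbb E\big[f(tx^*)\mathbf 1_{G_j}\big]=\lambda_j\,\mathbb E\big[f(t\lambda_j\theta/\Phi)\big]\le\lambda_jV,
$$

where the inequality uses (6) and $t\lambda_j\in[0,1]$. If $I_j$ is empty, all three terms are zero. Because $\lambda_0+\lambda_1\le1$ and $V\ge0$, Lemma 1 gives

$$
R^{\rm ad}(G_0)+R^{\rm ad}(G_1)\le NV.
$$

**Step 2: Subscription revenue.** By Lemma 2, no type $\theta\le\theta_0$ subscribes. Hence $NF\,\mathbb E[r^*]\le NF(1-\delta)$.

Adding the two bounds proves the proposition. ∎

## Appendix F: Proof of Theorem 2

The three limits are finite by Lemma 1, since $0\le x^*\le\theta_{\max}/\Phi$ and $f$ is continuous. For every $C\ge D(0)$, Proposition 1, Proposition 2, and Theorem 1 give, in turn,

$$
\lim_{C'\to\infty}\Pi^{\rm SAR}(C')-NF\delta\ \ge\ N(F+V)-NF\delta\ \ge\ \Pi^{\rm SURD}(C)\ \ge\ \Pi^{\rm SUR}(C).
$$

Letting $C\to\infty$ proves (7) and the comparison of the limits. Since $NF\delta>0$, the strict inequality also holds for all sufficiently large finite $C$. ∎
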